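# A Cutoff for the Differential Privacy of Gossip under Delayed Monitoring in Random Regular Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An attacker misses the first $K$ communications of standard asynchronous gossip and then detects each sender with probability $\alpha$. We determine, to first order, the delay $K$ that hides the source in a random $d$-regular network of $n$ nodes. We assume that $d\ge3$ and $0<\alpha<(d-2)/(2d-2)$ are fixed and that informed nodes stay active. Privacy has a cutoff at $K=n\ln n/(1+\sqrt{d-1})$. If the delay is smaller by any fixed factor, an efficient attack narrows a uniformly chosen source to $n^{1-c}$ suspects. If it is larger by any fixed factor, then with high probability over the network the protocol is $(n^{-c},n^{-B})$-differentially private for all pairs of sources, for any fixed $B$. Link failures of probability $f$ multiply the cutoff by $1/(1-f)$.**

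***Index Terms*—gossip protocol, differential privacy, delayed monitoring, random regular graph, cutoff**

## I. INTRODUCTION

Gossip is often credited with hiding the origin of a message, since almost every node hears it second hand. Differential privacy [1] turns this belief into a testable claim: an attacker's observations should have nearly the same law for any two sources.

Bellet, Guerraoui and Hendrikx [2] introduced this approach for complete networks. Huang and Dai [3] gave lower bounds for general networks and proposed *delayed monitoring*, in which the attacker arrives after the spreading has begun. Their bound for this model covers delays below the diameter, which is $O(\ln n)$ here, and leaves open how long a delay is enough. Positive guarantees are known for the random-walk protocol [4], and for cobra walks and Dandelion against curious nodes in expanders [5]. We know of no earlier result that locates the onset of privacy for standard gossip in a sparse network.

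Work on source detection treats trees [6], [7], early noisy observations [8], and random graphs, where the impossibility result of [9] applies once every node is infected. Privacy before that point requires a bound against every statistic of a process that has already wrapped around the network.

Let $\rho=1/(1+\sqrt{d-1})$ and $K_0=n\ln n/(1-f)$. Informing all of a random $d$-regular network takes $(1+o(1))K_0$ communications, by the estimates in [10]. This paper makes three contributions.

1) For $K\le(\rho-\zeta)K_0$, with $\zeta>0$ fixed and any $\alpha>0$, we give an attack that forces the tolerance $\delta$ to tend to 1 at every bounded privacy loss (Theorem 1).

2) For $K\ge(\rho+\zeta)K_0$ and $\alpha<(d-2)/(2d-2)$, we prove differential privacy with polynomially small loss and with tolerance below any fixed power of $1/n$ (Theorem 4). The guarantee covers all sources at once, including those on short cycles, although the attacker knows the network. Informed nodes are assumed to stay active.

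3) The main tool shows that random wiring amplifies privacy (Theorem 3). If one change is hard to detect when $m$ nodes are informed, then moving the source loses a factor of only about $m^\rho$. Group privacy would lose a factor $m$.

The threshold is of Kesten–Stigum type, as in robust reconstruction on trees [11]. The attack counts non-backtracking walks, as in community detection [12]. The privacy proof is related in spirit to amplification by shuffling [13], but our permutation is part of the network and is public.

Sections II and III give the privacy measure and the model. Section IV contains the results and proofs, and Section V lists what remains open.

## II. PROBLEM FORMULATION

Let $G$ be a network on $n$ nodes, and let $p_G^{(i)}$ be the law of the attacker's record when node $i$ is the source.

**Definition 1** ([2], [3])**:** The protocol is $(\epsilon,\delta)$-differentially private in $G$ if $p_G^{(i)}(E)\le e^\epsilon p_G^{(j)}(E)+\delta$ for all nodes $i,j$ and all events $E$.

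For laws with densities $p,q$, write
$$\Delta_\epsilon(p,q)=\int\big(|p-q|-\epsilon\min\{p,q\}\big)_+ .$$
If $\Delta_\epsilon\le\delta$ for all pairs of sources, Definition 1 holds. The quantity $\Delta_\epsilon$ is at most 2, is jointly convex, and does not increase under post-processing. It also satisfies
$$\Delta_{2\sum_i\epsilon_i}(p_0,p_k)\le3\sum_{i=1}^k\Delta_{\epsilon_i}(p_{i-1},p_i)\qquad\text{if }\sum_i\epsilon_i\le1. \tag{1}$$

## III. SYSTEM MODEL

### A. Gossip Protocol

Each informed node repeatedly calls a uniformly chosen neighbor. Each call fails independently with a fixed probability $f\in[0,1)$, and a successful call informs its recipient. Informed nodes stay active forever. This differs from the termination rule in [3]: our attacker receives no signal that spreading is complete.

### B. Time Model

Nodes have independent Poisson clocks of equal rate. We take this rate to be $r=d/(1-f)$, so successful calls cross each directed edge at rate 1. The informed and uninformed sets at time $t$ are $I_t$ and $U_t$.

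### C. Observation Model

As in [3], each call is detected independently with probability $\beta=\alpha(1-f)$. The attacker knows $G$ and $K$ and misses the first $K$ calls. Its *record* is the ordered list of senders of all later detected calls.

### D. Network Model

The network is a uniformly random simple $d$-regular graph, with $d\ge3$ fixed and $dn$ even. Put
$$b=\sqrt{d-1},\qquad\lambda=b^2-1,\qquad\kappa=b-1,\qquad\text{so that }\rho=\kappa/\lambda .$$
We generate $G$ by a uniform matching of $dn$ half-edges, which is simple with probability bounded away from zero. Edges are revealed as they are used, and the unrevealed part remains uniform.

Fix $\eta>0$ sufficiently small in terms of $d$ and $\zeta$. Constants in $O(\eta)$ depend only on $d$. Let $k_0=\lceil\ln\ln n\rceil$, let $A_k$ count non-backtracking walks of length $k$, and let $\Pi$ project onto vectors of sum zero. Let $\mathcal G$ be the event that $G$ is simple and, for suitable constants $c,C>0$:

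- (G1) Every node set $A$ has at least $c\min\{|A|,n-|A|\}$ outgoing edges, and at least $(\lambda-\eta)|A|$ if $|A|\le cn$.
- (G2) Every nonempty $A$ with $|A|\le k_0$ has at least $\max\{d,\lambda|A|\}$ outgoing edges.
- (G3) $\|A_k\Pi\|\le C(b+\eta)^k$ for all $k$.

Given simplicity, $\mathcal G$ has probability $1-o(1)$. The small-set bound in (G1) is [14, Theorem 4.16]. Friedman's theorem says that all nontrivial eigenvalues have modulus at most $2b+o(1)$ [15]. It gives the rest of (G1), and gives (G3) through the recursion $A_{k+1}=A_1A_k-b^2A_{k-1}$ for $k\ge2$. A first moment count shows that no set of at most $k_0$ nodes spans more edges than nodes, which gives (G2).

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *w.o.p.* (with overwhelming probability) if the probability that it fails while $\mathcal G$ holds is negligible. It holds *w.h.p.* if that probability is $o(1)$.

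## IV. MAIN RESULTS

We first collect some growth estimates. If $\Gamma_k$ is a sum of $k$ independent unit exponentials and $z>1$ is fixed, then
$$\Pr[\Gamma_k\le t]\le b^{-k}e^{\kappa t},\qquad\sum_kz^k\Pr[\Gamma_k\le t]=O(e^{(z-1)t}). \tag{2}$$
In particular $\mathbb E|I_t|=O(|I_0|e^{\lambda t})$.

A Yule process of rate $a$ with $m$ founders is a sum of $m$ independent geometric variables. Its size at time $t$ is below $X$ with probability at most $(Xe^{-at})^m$. With probability $1-e^{-\Omega(m)}$, it is at least $me^{at}/2$ for all $t$.

Set
$$\lambda'=\lambda-2\eta,\quad m_*=\lceil n^{(b-1)/(2b)}\rceil,\quad N=\frac n{m_*},\quad t_0=\frac{\ln N}{\lambda'},\quad t_1=t_0+\eta\ln n .$$
This choice gives $m_*^2/n\asymp n^{-1/b}$ and $N/\sqrt n\asymp N^\rho$.

Join two nodes of a set $U$ if their distance is at most 2, and call the components *clusters*. Call $U$ *sparse* if $|U|\le n^{1-\eta/8}$ and all its clusters have fewer than $k_0$ nodes.

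**Lemma 1:** Condition on $O(m_*)$ revealed edges, and start gossip from a set $S$ with $\Omega(m_*)$ unrevealed half-edges. Until time $t_0$, block the edges containing at most $n^{\eta/10}$ specified half-edges. Then $U_{t_1}$ is sparse w.o.p. On $\mathcal G$, a cluster of a sparse set retains an uninformed node for a further time $u=O(\ln n)$ with probability at most $n^{o(1)}e^{-du}$.

**Proof:** Fix a set $Z$ of $k_0$ nodes. Explore its *ancestors*, the nodes from which a chain of calls reaches $Z$ by time $t_1$, backward in time. This is again a gossip process.

By (G1), it reaches $n^{\eta/4}$ nodes within $[t_0,t_1]$, except with probability $n^{-\eta k_0/4}$ for each $G\in\mathcal G$. It then grows at rate at least $\lambda'$ per node and reaches $n^{\eta/4}N/2$ nodes, except with probability $\exp(-\Omega(n^{\eta/4}))$. Each newly revealed edge leads to $S$ with probability $\Omega(1/N)$. So an ancestor set this large avoids $S$ with probability $\exp(-\Omega(n^{\eta/4}))$.

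Sum the first failure probability over the at most $n(ed^2)^{k_0}$ sets $Z$ that are connected at distance 2, and the other two over all $Z$. This bounds the clusters. Markov's inequality for $\binom{|U_{t_1}|}{k_0}$ bounds $|U_{t_1}|$. Finally, by (G2), a cluster is exhausted after fewer than $k_0$ steps, each of rate at least $d$. ∎

### A. Exposure of the Source before the Cutoff

**Theorem 1:** Fix $\alpha\in(0,1]$ and $\zeta\in(0,\rho)$, and let $K\le(\rho-\zeta)K_0$. A polynomial-time attacker outputs at most $n^{1-\zeta}$ nodes that include a uniformly chosen source with probability $1-o(1)$. Consequently, with probability $1-o(1)$ over $G$, $(\epsilon,\delta)$-differential privacy requires
$$\delta\ge1-o(1)-e^\epsilon n^{-\zeta}.$$

**Proof:** Put $T=(\ln n)/\lambda$, $t_b=(1-\eta)T$, $k=\lfloor bt_b\rfloor$ and $q=n^{\zeta-\rho}$. The attacker discards the first $\lfloor\beta((\rho-\zeta)K_0-K)\rfloor$ entries of the record. It lets $Y_v$ count the appearances of $v$ in the next $n$ entries, and lists the nodes with the largest entries of $A_k\Pi Y$.

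W.h.p. $|I_t|\le n/\ln n$ until time $T-\eta\ln n$. By (G1) and Lemma 1, $U_t$ is w.h.p. sparse from time $T+O(\eta)\ln n$ on. Hence, w.h.p., the retained calls fall in a deterministic interval
$$\mathcal T=T+\tfrac{\rho-\zeta}{d}\ln n\pm O(\eta)\ln n,$$
and $u_t:=|U_t|/n\le qn^{O(\eta)}$ from the start of $\mathcal T$ on.

For the source $s$, let $\phi=\Pi A_k\mathbf 1_s$. Writing $v_\pi$ for the endpoint of a walk $\pi$,
$$-\phi(U_t)=\sum_\pi\big(u_t-\mathbf 1_{U_t}(v_\pi)\big), \tag{3}$$
where $\pi$ ranges over non-backtracking walks of length $k$ from $s$. We bound (3) from below.

*Step 1: Switching.* Since $b-1\le b\ln b<\lambda/2$, we can fix $\mu$ with $\rho\le(b\ln b)/\lambda<\mu<1/2$. Then $b^k\le n^\mu$.

Reveal the run until $t_a=\mu T$, and let $S=I_{t_a}$. W.h.p. the revealed edges form a tree, $n^\mu/\ln n\le|S|\le n^\mu\ln n$, and
$$\sum_eb^{-j(e)}\le n^{\rho\mu}\ln n. \tag{4}$$
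Here $e$ ranges over unrevealed half-edges of $S$, and $j(e)$ is the depth of its node. For (4), note that a call along $e$ replaces its weight by at most $b$ times that weight, so the mean is $O(e^{\kappa t_a})$. Condition on such a history.

Walks that stay in the tree contribute nonnegatively to (3). Every other walk leaves the tree along some $e$. Let $W_e$ be the set of continuations starting with $e$, which have length $\ell(e)=k-j(e)$.

Let $e'$ be the partner of $e$. Choose a uniform unrevealed half-edge $h\ne e$, with partner $h'$. Form $G^e$ by pairing $e$ with $h$ and $e'$ with $h'$, making no change if $h=e'$. The map $(G,h)\mapsto(G^e,e')$ is a measure-preserving involution.

Attach the clocks of successful calls to their *receiving* half-edges. After $t_a$, run the same clocks on $G^e$, giving $U^e_t$ and $u^e_t$. The contribution of $W_e$ to (3) is at least $\#\{\pi\in W_e:v_\pi\in U_t^e\setminus U_t\}$ minus
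$$\Big|\sum_{\pi\in W_e}\big(u^e_t-\mathbf 1_{U^e_t}(v_\pi)\big)\Big|+|W_e|\frac{|U^e_t\setminus U_t|}n+\#\{\pi\in W_e:v_\pi\in U_t\setminus U^e_t\}. \tag{5}$$
Let $\mathrm{Err}_t$ be the sum of (5) over $e$.

*Step 2: The error.* Suppose $v\in U_t\setminus U^e_t$, and consider the last switched edge on its infection path in $G^e$. This edge cannot arrive at $e$ or $e'$, since $v$ would then also be informed in $G$. So the ancestors of $v$ in $G$ include the node of $h$ or $h'$.

These ancestors avoid $S$, so as in Lemma 1 there are w.o.p. at most $n^{1-\mu}\ln^4n$ of them. Given $G$ and the clocks, $h$ is uniform. The last term of (5) therefore has mean $O(|W_e|n^{\eta-\mu})$. By the involution, so does the middle term.

On $\mathcal G$, the graph $G^e$ is within one switching of some $H\in\mathcal G$. Choose $H$ as a function of $G^e$. In the first term of (5), replace $W_e$ by the walks in $H$ whose first step arrives at $e'$, and call the resulting sum $\Sigma$.

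Given $G^e$, the half-edge $e'$ is uniform among all but $O(|S|)$ half-edges. A random walk from it meets $O(1)$ prescribed edges with probability $O(k/n)$. Revealing its edges in order shows that it revisits its first edge with probability $O(k|S|/n)$. Thus the replacement has mean error $O(|W_e|n^{\eta-\mu})$.

The endpoint counts of walks with a prescribed first edge are alternating sums of the vectors $A_i\mathbf 1_w$, where $i<\ell(e)$ and $w$ is an end of that edge. So (G3) gives
$$\mathbb E[\Sigma^2\mid G^e,\text{clocks}]\le n^{O(\eta)}b^{2\ell(e)}u_t^e .$$
Apply Cauchy–Schwarz to $(|\Sigma|/\sqrt{u^e_t})\sqrt{u^e_t}$, use $u_t^e\le u_t+|U_t^e\setminus U_t|/n$, and sum with (4). For $t\in\mathcal T$ this yields
$$\mathbb E\big[\mathrm{Err}_t;\ \mathcal G,\ u_t\le qn^{O(\eta)}\big]\le n^{O(\eta)}\big(b^kn^{\rho\mu}\sqrt q+b^{2k}n^{-\mu}\big)\le b^kn^{\zeta/2+O(\eta)}. \tag{6}$$

*Step 3: The signal.* Consider the branching process in which each individual has $b^2$ children, born after independent unit exponential times. By Biggins' theorem [16], the number of generation-$k$ births by time $k/b$ is almost surely $b^ke^{\kappa k/b+o(k)}$.

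Embed the infection tree in this process, giving the root $d$ children. W.h.p. there are at most $n^{1-\eta}\ln n$ births by $t_b$. Given the branching process, a collision of half-edges then destroys a specified line of length $k$ with probability $n^{-\eta+o(1)}$. By (2), few generation-$k$ births precede $t_a$. So w.h.p. at least $b^ke^{\kappa t_b}n^{-o(1)}$ nodes are informed during $(t_a,t_b]$ along paths of length $k$.

We claim that few of them are informed by $t_b$ in the corresponding $G^e$. Consider a self-avoiding $\pi\in W_e$ that does not return to $S$. It contains the node of $h$ or $h'$ with probability $O(k/n)$. Otherwise it is a path in $G^e$ once its first edge is replaced by $h'e'$.

Whether some node of this path is informed by $t_b$ in $G^e$ does not depend on calls sent from its nodes. That event is therefore independent of the clocks that carry the message along $\pi$. Averaged over $e'$ and $\pi$, its probability is $O(k|S|e^{\lambda(t_b-t_a)}/n)=n^{-\eta+o(1)}$. The expected number of excluded nodes is thus at most
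$$n^{-\eta+o(1)}\sum_eb^{2\ell(e)}\Pr[\Gamma_{\ell(e)}\le t_b-t_a]\le n^{-\eta+o(1)}b^ke^{\kappa t_b}.$$

For each remaining node, its $d$ incoming clocks stay silent from $t_b$ to the end of $\mathcal T$ with probability $qn^{-O(\eta)}$, independently. It then lies in $U^e_t\setminus U_t$ throughout $\mathcal T$. Hence, w.h.p.,
$$-\phi(U_t)\ge b^kn^{\zeta-O(\eta)}-\mathrm{Err}_t\qquad\text{for all }t\in\mathcal T. \tag{7}$$

*Step 4: The list.* Given the past, a sender detected at time $t$ is uniform on $I_{t-}$. Its $\phi$-value has mean $-\phi(U_{t-})/|I_{t-}|$. Detected calls have rate at most $dn$, so integrating (6) over $\mathcal T$ bounds the total error in these means by $b^kn^{\zeta/2+O(\eta)}$ w.h.p. The martingale part of $\langle\phi,Y\rangle$ has variance $O(\|\phi\|^2)\le b^{2k}n^{O(\eta)}$.

By (7), the score $\langle\phi,Y\rangle$ of $s$ is therefore at least $b^kn^{\zeta-O(\eta)}$ w.h.p. On the other hand, $\|Y\|^2\le n\ln^2n$ w.h.p., so $\|A_k\Pi Y\|^2\le b^{2k}n^{1+O(\eta)}$. At most $n^{1-2\zeta+O(\eta)}\le n^{1-\zeta}$ nodes score as high as $s$.

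Finally, apply Definition 1 to the event that $i$ is listed, and average over $i$ with $j$ fixed. ∎

**Remark 1:** At the cutoff about $n^{1-\rho}$ nodes are uninformed. The attack uses the slight shortage of such nodes at the ends of non-backtracking walks of length about $b(\ln n)/\lambda$ from the source.

### B. Differential Privacy of a Single Late Change

From now on, assume $\alpha<(d-2)/(2d-2)$, or equivalently $\alpha d<(1-\alpha)\lambda$. In this subsection and the next, also assume $(\rho+\zeta)K_0\le K\le n\ln^2n$.

For a set $D$ of half-edges and a set $S$ of nodes, define a mechanism $\mathcal M_G(D,S)$ as follows. Run gossip from $S$, blocking every edge that meets $D$ until time $t_0$. At $t_0$, inform the ends of these edges. Define $\sigma$ by
$$r\int_0^\sigma\mathbb E\big[|I_t|\ \big|\ G,\text{ history up to }t_1\big]\,dt=K. \tag{8}$$
Output the senders and times of detected calls after $\max\{\sigma,t_1\}$, with time measured from that moment.

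**Lemma 2:** Fix $G\in\mathcal G$ and $t=O(\ln n)$. Let $C$ be the set informed by time $t$ from at most two nodes. Call the run *short* if all its infection paths have at most $\ln^2n$ edges; this holds w.o.p. Put $\psi_x=\sum_k\Pr[\Gamma_k\le t]A_k\mathbf 1_x$. If $\phi\ge0$ and $\langle\psi_x,\phi\rangle\le M$ for all $x$, then
$$\mathbb E\big[\exp\big(\phi(C)/(2M\ln^2n)\big);\ \text{short}\big]\le2 .$$

**Proof:** Shortness follows from a union bound over paths. For the moments we use the tree-graph argument of [17]. Given $p$ informed nodes, trace each one back until it meets an earlier path or an initial node. The resulting paths are edge-disjoint, and each has passage time at most $t$. The $i$th path has at most $i\ln^2n$ possible starting points. Hence $\mathbb E[\phi(C)^p;\text{short}]\le p!\,(M\ln^2n)^p$. ∎

Apply Lemma 2 with $\phi=1$ to each node of $S$, where $|S|\le2m_*$. W.o.p., at most $n^{1-\eta/2}$ nodes are informed at time $(\ln N)/\lambda-\eta\ln n$. By (8), w.o.p.,
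$$\sigma-t_1\ge u_0:=(\rho+\zeta-C_1\eta)(\ln n)/d, \tag{9}$$
where $C_1$ depends only on $d$.

For a cluster $Z$, let $\bar Z$ consist of $Z$ and its neighbors. These sets are disjoint for different clusters, and their future calls are independent.

**Lemma 3:** Let $G\in\mathcal G$, let $Z$ be a cluster of a sparse set, and let the uninformed nodes of $\bar Z$ form a set $A\subseteq Z$. Let $P_{A,u}$ be the law of the detected calls of $\bar Z$ after a further time $u\ge u_0$. Then
$$|dP_{A,u}/dP_{\emptyset,0}-1|\le\gamma:=n^{-\rho-\zeta+O(\eta)}.$$
Moreover, for a sparse uninformed set, the full outputs from two starting times $u,u+h\ge u_0$ have negligible $\Delta_\epsilon$ at $\epsilon=\gamma hn^{1/2+\eta}$, provided $\epsilon\le1$.

**Proof:** Let $T_v$ be the time at which $v\in A$ is informed. Let $T'_v\ge T_v$ be the corresponding time when only undetected calls are used. Condition on the undetected clocks, and mark each detected call with its recipient and success. Relative to all nodes emitting detected calls at rate $\beta r=\alpha d$, the density of these marked calls is either 0 or $\exp(\alpha d\sum_vT_v)$. Therefore
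$$\frac{dP_{A,0}}{dP_{\emptyset,0}}\le\mathbb E\exp\Big(\alpha d\sum_vT'_v\Big)\le\Big(1-\frac{\alpha d}{(1-\alpha)\lambda}\Big)^{-k_0}=n^{o(1)}.$$
The second inequality uses (G2): a remaining set $A'$ shrinks at rate at least $(1-\alpha)\lambda|A'|$.

Now $P_{A,u}$ is a mixture of the laws $P_{A',0}$. By Lemma 1, its weight on $A'\ne\emptyset$ is at most $n^{o(1)}e^{-du_0}$. This proves the first claim.

Similarly, $P_{A,u+h}$ is a mixture of the $P_{A',u}$ with weight $O(k_0h)$ on $A'\ne A$. Each cluster thus has likelihood ratio $1+O(k_0h\gamma)$. Hoeffding's inequality for the sum of their logarithms, as in advanced composition [1], gives the second claim. ∎

**Theorem 2:** Condition on $O(m_*)$ revealed edges. Let $(D,S)$ and $(D',S')$ differ in one half-edge or one node. Suppose both meet the hypotheses of Lemma 1 and $|S|,|S'|\le2m_*$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\Delta_{\epsilon_*}(\mathcal M_G(D,S),\mathcal M_G(D',S'))\big]\text{ is negligible},\qquad\epsilon_*=n^{-\zeta+O(\eta)}m_*^{-\rho}.$$

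**Proof:** We compare both runs with a smaller *background* run. For a changed node, the background omits that node. For a changed half-edge, it blocks the edge until $t_0$ without informing its ends. Fix $G\in\mathcal G$ and the background history up to $t_1$. We may assume (9) and that its uninformed set $U$ is sparse.

Any node informed earlier than in the background is reached from the changed node, or from an end of the changed edge. The calls on its path are sent before their senders are informed in the background, so the background has not examined those clocks. Complete them with independent clocks. All extra informed nodes up to time $t_1$ then lie in a set $C$ distributed as in Lemma 2, with $t=t_1$, independently of the background.

By (2), (G3) and $N/\sqrt n\asymp N^\rho$,
$$\|\psi_x\|_1\le Nn^{O(\eta)},\qquad\|\psi_x\|_2\le N^\rho n^{O(\eta)}.$$
Let $J$ be the 0–1 matrix of pairs at distance at most $2k_0$, so $\|J\|=n^{o(1)}$. Apply Lemma 2 to $\phi=1$ and to each $\phi=J\psi_x$. W.o.p. the run producing $C$ is short, and
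$$|C|\le Nn^{O(\eta)},\qquad\max_x\langle\psi_x,J\mathbf 1_C\rangle\le N^{2\rho}n^{O(\eta)}.$$
Condition $C$ on these properties.

For independent copies $C_i,C_j$, let $O_{ij}$ count the clusters of $U$ that meet both. Then $O_{ij}\le\langle\mathbf 1_{C_i},J\mathbf 1_{C_j}\rangle$. Another application of Lemma 2 gives
$$\mathbb E\exp(n^\eta O_{ij}/Q)\le4\qquad\text{for some }Q=N^{2\rho}n^{O(\eta)}. \tag{10}$$

The extra nodes change the integrand of (8) by at most $k_0|C|$, so they change $\sigma$ by at most $Nn^{O(\eta)-1}$. By Lemma 3, we may use the background value of $\sigma$ at a privacy loss of $\gamma N^\rho n^{O(\eta)}$.

The likelihood ratio against the background is now
$$L=\mathbb E_{\rm extra}\prod_Z(1+\xi_Z),$$
where the average is over the extra informed nodes. Under the background output law, the $\xi_Z$ are independent and centered. They satisfy $|\xi_Z|\le3\gamma$ and vanish unless $Z$ meets $C$.

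For fixed even $p$, expand $\mathbb E(L-1)^p$ using $p$ independent copies. A term assigns to each cluster $Z$ a set $J_Z\subseteq\{1,\dots,p\}$, and these sets cover $\{1,\dots,p\}$. The term vanishes unless every nonempty $J_Z$ has at least two elements and $Z$ meets $C_i$ for all $i\in J_Z$. Since $3\gamma\sqrt Q\le1$, its absolute value is at most $(3\gamma\sqrt Q)^p\prod_ZQ^{-|J_Z|/2}$. Summing, and using (10) with Hölder's inequality,
$$\mathbb E(L-1)^p\le(3\gamma\sqrt Q)^p\,\mathbb E\exp\Big(\frac{2^p}Q\sum_{i<j}O_{ij}\Big)=O\big((3\gamma\sqrt Q)^p\big).$$
As $p$ is arbitrary, $\mathbb E(|L-1|-n^\eta\gamma\sqrt Q)_+$ is negligible. Convexity, (1) and $\gamma N^\rho=n^{-\zeta+O(\eta)}m_*^{-\rho}$ finish the proof. ∎

**Remark 2:** Moving the source changes about $m_*$ nodes of $S$. Using Theorem 2 once for each would give a loss of $m_*\epsilon_*$, which is large near the cutoff. The next subsection reduces this to about $m_*^\rho\epsilon_*$.

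### C. Privacy Amplification by Random Wiring

A *state* $x=(R,D,S,\tau)$ consists of revealed edges $R$, *detached* half-edges $D$, informed nodes $S$, and a time $\tau_h\in[0,\infty]$ for each $h\in D$. A *port* is a detached half-edge not covered by $R$.

To run $x$ on $G\supseteq R$, let each attached half-edge of an informed node fire at rate 1, and let each $h\in D$ fire once, at time $\tau_h$. A firing reveals its edge. It informs the node at the other end unless the half-edge there is detached. Stop when at least $m_*$ nodes are informed, and apply $\mathcal M_G(D,\cdot)$ to the informed set. A run that never stops outputs a dummy symbol.

Let $F_G(x)$ be the law of the output. It depends neither on $R$ nor on the time taken to stop. It also has the following invariance.

**(I)** Relabeling ports in both $G$ and $\tau$ leaves $F_G(x)$ unchanged.

Indeed, relabeling preserves the unblocked edges, the effects of firings, and the set of nodes informed at $t_0$. After $t_0$, every affected edge joins informed nodes.

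Let $\Lambda=(d-1)^\ell\asymp n^\theta$, where $\ell$ is an integer and $\theta>0$ is small. An edge of $R$ is *loose* if it has no detached half-edge and has an end outside $S$. A state is *admissible* if $\Lambda^2\le|S|\le2m_*$ and it has $O(\Lambda)$ detached half-edges and loose edges. All claims below hold uniformly for each fixed value of the implied constant.

Running a state preserves admissibility. By (G1), w.o.p. the informed set at time $t$ has size at least $|S|e^{\lambda't}/2$, until the run stops.

For states with the same $R$, say that passing from $x$ to $x'$ *costs* $(\epsilon,\delta)$ if
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\Delta_\epsilon(F_G(x),F_G(x'))\mid R\big]\le\delta+n^{-\omega(1)}.$$
By convexity, we may run two states jointly to a stopping time and average the $\delta$'s of the resulting pairs. Suppose one run stops while the informed sets differ in $O(\Lambda)$ nodes. The other then stops after $O(\Lambda)$ more nodes, and Theorem 2 bounds the cost by $(O(\Lambda\epsilon_*),0)$.

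Put $\epsilon(m)=\epsilon_*(m_*/m)^{\kappa/\lambda'}$. This is at most $n^{-\zeta+O(\eta)}$.

**Theorem 3:** Fix an integer $j\ge0$, and let $\theta\le\eta/(20(j+3))$. Let $x,x'$ be admissible states with the same $R$, with $|S|=m$ and $|S\triangle S'|=O(\Lambda)$. Passing from $x$ to $x'$ costs
$$\big(n^{o(1)}\Lambda^{j+1}\epsilon(m),\ n^{o(1)}\Lambda\delta_j\big),\qquad\delta_j=2n^{-j/(2b)}. \tag{11}$$

**Proof:** An *exchange* interchanges the firing times of two ports. Consider the statement

**(X$_j$)** In an admissible state, an exchange whose earlier time is 0 costs $(n^{o(1)}\Lambda^j\epsilon(m),\delta_j)$.

It is trivial for $j=0$. Steps 1 and 2 derive (11) from (X$_j$). Steps 3 to 5 derive (X$_{j+1}$) from (11).

*Step 1: One extra firing.* Call a state *quiet* if it has no loose edges and all $\tau_h=\infty$. We show that setting $\tau_a=0$ for a port $a$ of a quiet state $x$ costs $(n^{o(1)}\Lambda^j\epsilon(m),n^{o(1)}\delta_j)$.

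The next relevant firing in $x$ is at a uniform unrevealed attached half-edge $e$ of $S$. The waiting time does not affect the output. So $F_G(x)$ is unchanged if this random $e$ fires at time 0.

In the state with $\tau_a=0$, the same $e$ first fires at a unit exponential time $X$. Detach $e$ with $\tau_e=X$, exchange the times of $a$ and $e$, and reattach $e$. Detaching and reattaching change only the input $D$ of $\mathcal M_G$, so each costs $(\epsilon_*,0)$. The exchange is covered by (X$_j$).

Now $e$ fires at time 0 in both states, and they differ only by a firing of $a$ at time $X$. Run them together until then. If they have stopped, or if the edge at $a$ has been revealed, their output laws agree. Otherwise we are in the initial situation with an informed set at least as large.

Repeat this $\lceil\ln^2n\rceil$ times. W.o.p. the elapsed time exceeds $(\ln^2n)/2$ and the runs have stopped. The claim follows from (1).

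*Step 2: Local changes.* Let $W$ contain $S\triangle S'$, the nodes with a half-edge in $D\cup D'$, and the nodes outside $S\cap S'$ that meet $R$. Then $|W|=O(\Lambda)$. Let $z$ be the quiet state with informed set $S$ in which all half-edges of $W$ are detached.

Outside $W$, the run of $x$ is reproduced by running $z$ and firing each port when that half-edge would first fire in $x$. The final inputs to $\mathcal M_G$ differ in $O(\Lambda)$ places. There are $O(\Lambda)$ added firings, all at stopping times. Remove them from last to first, using Step 1 each time. The same argument compares $x'$ with $z$, which proves (11).

*Step 3: An inner induction.* Put
$$\delta'=\Lambda^2\frac{m_*}n\delta_j,\qquad w=(m_*/m)^{\lambda/\lambda'},\qquad\vartheta=\Big(\frac{d-1}{2d-3}\Big)^\ell.$$
We prove, for each fixed $i\ge0$, that an exchange with earlier time 0 costs
$$\big(n^{o(1)}\Lambda^{j+1}\epsilon(m),\ n^{o(1)}[\delta'w+\vartheta^iw^2]\big). \tag{12}$$
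We have $\delta'w\le n^{-1/b+O(\eta)}\delta_j$, and $\vartheta$ is polynomially small. So (12) with $i$ large gives (X$_{j+1}$).

We may assume $m<m_*$, since otherwise the exchange has no effect. Then (12) is trivial for $i=0$. Assume it for $i$.

Consider first an exchange whose earlier time is $s$. Run the common process until just before $s$. With probability $O(m_*/n)$ the edge at one of the two ports has been revealed, and we use (11). Otherwise we use (12). By the growth bound, the cost is $(\varepsilon e^{-\kappa s},\delta(s))$, where
$$\varepsilon=n^{o(1)}\Lambda^{j+1}\epsilon(m),\qquad\delta(s)=n^{o(1)}\big[\delta'we^{-\lambda s}+\vartheta^iw^2e^{-2\lambda s}+\delta'/\Lambda\big]. \tag{13}$$
Note that $\Lambda\varepsilon$ is polynomially small.

*Step 4: Cutting out two trees.* Let ports $a,a'$ have times $0,t$ in $x$ and times $t,0$ in $x'$. Reveal $\ell$ generations of nodes behind each port. With probability $O(\Lambda m_*/n)$, this exploration meets a node that is informed, already meets a revealed edge, or has a detached half-edge. In that case use (11).

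Otherwise we obtain two disjoint $(d-1)$-ary trees. Each has $\Lambda$ unrevealed outgoing half-edges, its *leaves*. Label them $(e,0)$ and $(e,1)$, where $e$ ranges over the leaves of one abstract tree. Detach all half-edges of the tree nodes and cancel the firings of $a,a'$. Let $z[u]$ be this state with firing time $u_{e,\iota}$ at leaf $(e,\iota)$.

Take $u_{e,0}=\Gamma_e$ and $u_{e,1}=t+\Gamma'_e$, where $\Gamma,\Gamma'$ are independent arrays of passage times through the tree. Each entry is a sum of $\ell$ unit exponentials.

The runs of $x$ and $z[u]$ agree outside the trees until some firing arrives at a leaf. This has probability $O(\Lambda m_*/n)$, and then we again use (11). In the same way, $x'$ is compared with the state in which every pair $u_{e,0},u_{e,1}$ is interchanged. All of these reductions together cost $(\varepsilon,n^{o(1)}\delta')$.

We need two estimates on $u$. Since $\mathbb Ee^{-y\Gamma_e}=(1+y)^{-\ell}$, the sum $\delta_u=\sum_{e,\iota}\delta(u_{e,\iota})$ satisfies
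$$\mathbb E\delta_u\le n^{o(1)}[\delta'w+\vartheta^{i+1}w^2]. \tag{14}$$

Next, $W_\ell=b^{-\ell}\sum_ee^{-\kappa\Gamma_e}$ obeys $W_\ell=\sum_{h=1}^{d-1}B_hW_{\ell-1}^{(h)}$. Here the factors are independent, and $B_h=e^{-\kappa X_h}/b$ with $X_h$ unit exponential. We have $\sum_h\mathbb EB_h=1$ and $\sum_h\mathbb EB_h^p<1$ for $p\ge2$. Expanding the $p$th power and inducting on $p$ shows that every moment of $W_\ell$ is bounded in $\ell$. Hence, w.o.p.,
$$\sum_{e,\iota}e^{-\kappa u_{e,\iota}}\le n^{o(1)}\sqrt\Lambda. \tag{15}$$

*Step 5: Cancellation.* Fix $u$ satisfying (15). For $\omega\in\{0,1\}^\Lambda$ and an automorphism $g$ of the abstract tree, give leaf $(e,\iota)$ the time $u_{g(e),\iota\oplus\omega_e}$. Let $p_{\omega,g}$ be the output density on $G$. Let $p_\omega$ be its average over $g$, and $\bar p$ the average of $p_\omega$ over $\omega$. The law of $u$ is invariant under $g$, so it suffices to compare $p_{\mathbf 0}$ with $p_{\mathbf 1}$.

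Call a nonnegative function $R_0$ a *remainder of size* $\delta$ if $\mathbb E[\mathbf 1_{\mathcal G}\int R_0]\le\delta+n^{-\omega(1)}$.

Any arrangement of the $2\Lambda$ times can be changed into any other by moving them into place in increasing order, with one exchange each. By (1), (13) and convexity, $p_{\omega,g}$ is at most $3\bar p$ plus a remainder of size $O(\delta_u)$.

Flipping $\omega_e$ is a single exchange, and $g(e)$ is uniform over the leaves. Average (13) over $g$ and use (15). This gives
$$|p_\omega-p_{\omega\oplus e}|\le c_0\bar p+R_{e,\omega},\qquad c_0=n^{o(1)}\varepsilon/\sqrt\Lambda, \tag{16}$$
where each $R_{e,\omega}$ is a remainder of size $O(\delta_u/\Lambda)$.

For each output value, write $p_\omega-\bar p$ as a sum of martingale differences by revealing the bits of $\omega$ in order. Clip each difference to $[-c_0\bar p,c_0\bar p]$, and call the resulting sum $M_\omega$. Each difference changes sign with its own bit, so clipping preserves the martingale property. By (16), for each fixed $\omega$, the total clipping error is a remainder of size $O(\delta_u)$.

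By Azuma's inequality,
$$\Psi(G,\omega)=\int\big(|M_\omega|-c_0\sqrt\Lambda\,(\ln n)\,\bar p\big)_+$$
has negligible average over $\omega$, for *every* matching $G$.

Let $G^\omega$ be obtained by interchanging the labels $(e,0)$ and $(e,1)$ whenever $\omega_e=1$. Given the revealed edges, $G^\omega$ has the law of $G$. By (I), $\Psi(G,\omega)=\Psi(G^\omega,\mathbf 0)$. Thus $\mathbb E\Psi(G,\omega)$ does not depend on $\omega$, and it is negligible at $\omega=\mathbf 0$ and $\omega=\mathbf 1$.

Comparing both densities with $\bar p$ shows that passing from $p_{\mathbf 0}$ to $p_{\mathbf 1}$ costs $(n^{o(1)}\varepsilon,O(\delta_u))$. Together with (14) and Step 4, this is (12) for $i+1$. Both inductions have a bounded number of steps, so all accumulated factors remain $n^{o(1)}$. ∎

**Remark 3:** The proof uses nothing about the observer except Theorem 2 and (I). The exponent comes from (15): the equation $\sqrt{d-1}\;\mathbb Ee^{-\kappa X}=1$ balances square-root cancellation over branches against the time spent on an edge.

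### D. Differential Privacy after the Cutoff

**Theorem 4:** Fix $d\ge3$, $f\in[0,1)$, $0<\alpha<(d-2)/(2d-2)$ and $\zeta>0$. There is $c>0$ with the following property. For every fixed $B$ and every delay
$$K\ge\Big(\frac1{1+\sqrt{d-1}}+\zeta\Big)\frac{n\ln n}{1-f},$$
the protocol of Section III is $(n^{-c},n^{-B})$-differentially private in $G$ with probability $1-o(1)$ over the random $d$-regular network $G$.

**Proof:** By (G1), a call informs a new node with probability $\Omega(\min\{1,|U_t|/|I_t|\})$. So if $K>n\ln^2n$, w.o.p. everyone is informed before monitoring begins, and the record is then independent of the source. Assume $K\le n\ln^2n$.

*Step 1: Comparing sources.* Let $F_G(S)$ denote the output law of the state with informed set $S$ and $D=\emptyset$. Fix a set $S^\circ$ of $\Lambda^2$ nodes. For a source $s$, let $S_i$ be its first $i$ informed nodes. Then $F_G(\{s\})$ is the average of $F_G(S_{\Lambda^2})$.

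Pass from $S^\circ$ to $S^\circ\cup S_{\Lambda^2}$ by adding nodes in order of infection. At each addition, condition only on the edges revealed so far. Then remove the nodes of $S^\circ\setminus S_{\Lambda^2}$ one at a time. Theorem 3 applies to each of these at most $2\Lambda^2$ changes. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\Delta_{n^{-\zeta+O(\eta)}}(F_G(\{s\}),F_G(S^\circ))\big]\le n^{1-j/(2b)}. \tag{17}$$

*Step 2: Restoring the count of calls.* It remains to compare $p_G^{(s)}$ with the ordered senders drawn from $F_G(\{s\})$. Restart time when $m_*$ nodes are informed; w.o.p. this takes at most $\sqrt n$ calls. Let $K_t$ count all calls made up to time $t$.

Condition on the history up to $t_1$. W.o.p. $U_{t_1}$ is sparse, (9) holds, and $K_{t_1}$ is within $\sqrt n\ln^2n$ of $r\int_0^{t_1}|I_t|\,dt$.

Let $X_t$ count the calls made during $(t_1,t]$ by nodes of $U_{t_1}$ and their neighbors. The clusters are independent, so Bernstein's inequality puts $X_t$ within $n^{1/2-\eta/20}$ of its mean w.o.p., for $t=O(\ln^2n)$. All other calls form an independent Poisson process. By (8), calls $K$ and $K+1$ lie w.o.p. in the interval $\mathcal J=\sigma\pm n^{-1/2}\ln^3n$.

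Let $Y_t$ be the ordered list of senders detected after time $t$. The waiting time after call $K$, multiplied by the current rate $r|I_t|$, is a unit exponential independent of the order of calls. So, up to a negligible error, the probability that the record lies in an event $E$ is
$$\int_{\mathcal J}\mathbb E\big[r|I_t|\,\mathbf 1\{K_t=K\}\,\mathbf 1\{Y_t\in E\}\big]\,dt. \tag{18}$$

Condition further on all calls from $U_{t_1}$ and its neighbors, and on all calls after $t$. The probability of $K_t=K$ is then a Poisson mass at $K-K_{t_1}-X_t$. The Poisson mean is at least $n$, and w.o.p. this argument is within $\sqrt n\ln^4n$ of it. Replacing $X_t$ by its rounded mean therefore changes the mass by a factor $1+O(n^{-\eta/30})$. Replacing $|I_t|$ by $n$ has a smaller effect.

Up to this factor and a negligible error, (18) is a mixture over $t\in\mathcal J$ of the probabilities $\Pr[Y_t\in E]$, with weights that do not depend on $E$. By Lemma 3, each starting time $t$ can be replaced by $\sigma$ at a polynomially small loss. The law of $Y_\sigma$, averaged over the history, is that of the ordered senders from $F_G(\{s\})$.

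Combine this with (17). For some $c>0$ independent of $j$, every $p_G^{(s)}$ has expected $\Delta_{n^{-2c}}$ of order at most $n^{1-j/(2b)}$, on $\mathcal G$, from one common law. Choose $j>2b(B+4)$, and then choose $\theta$ as in Theorem 3. Markov's inequality, a union bound over the $n$ sources, and (1) complete the proof. ∎

**Remark 4:** Under a uniform prior, Theorem 4 with $B$ large implies that, outside a set of records of polynomially small probability, every node has posterior probability $(1+o(1))/n$. Within the stated range, the cutoff does not depend on $\alpha$. Link failures, proposed as a privacy tool in [3], postpone it by the same factor as they postpone complete dissemination.

## V. CONCLUSIONS AND FUTURE WORKS

In a random $d$-regular network with $\alpha<(d-2)/(2d-2)$, standard asynchronous gossip becomes differentially private against a delayed attacker after a fraction $1/(1+\sqrt{d-1})$ of the communications needed to inform everyone. Before that point, counting non-backtracking walks defeats any bounded privacy loss.

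Several cases are not settled here. For larger $\alpha$ the attack still works, but the likelihood bound of Lemma 3 no longer applies. Exact snapshots of the informed set also fall outside that lemma. For irregular networks, the two trees in Theorem 3 need not be isomorphic, so a new comparison is required. Finally, we do not know whether every Ramanujan network has the same cutoff, or whether some $d$-regular network hides the source sooner.
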